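\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\allowdisplaybreaks

\title[Exceptional Temperatures for Interaction Order Estimation]{The Exceptional Temperatures for Interaction Order Estimation in Tensor Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the problem of deciding from one observation whether a tensor Ising model has interaction order $p$ or $q$, where $2\le p<q$. The inverse temperature $\beta$ and the two candidate tensors are known. We assume only that their local interaction matrices have bounded operator norm and that their free energies converge. Call $\beta$ \textit{exceptional} if at least one of the two limiting free energies is positive, but the order cannot be estimated consistently. For Curie-Weiss tensors, the exceptional set was known to be at most countable. We determine all the exceptional sets that occur in general: they are exactly the sets which are bounded away from $0$ and in which any two points $\beta<\beta'$ satisfy $\beta'\ge (q/p)\beta+e^{-C\beta}$, for some constant $C$. In particular, countability always holds, it cannot be improved to finiteness, and the ratio $q/p$ is optimal. The tensors in our examples are allowed to have entries of both signs.
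\end{abstract}

\maketitle

\section{Introduction}
The Ising model describes binary variables that influence one another in pairs. When the influence is exerted by groups of $r\ge 2$ variables, one uses the tensor Ising model of order $r$, which is the distribution on $\{-1,1\}^N$ given by:
\begin{equation}\label{model}
\p_{\beta,r}(x)\propto e^{\beta H_r(x)},\qquad H_r(x):=\sum_{1\le i_1,\ldots,i_r\le N}J^{(r)}_{i_1\ldots i_r}x_{i_1}\cdots x_{i_r}.
\end{equation}
Here $\beta>0$ is the inverse temperature, and the tensor $J^{(r)}=J^{(r)}_N$ is symmetric and vanishes whenever two indices coincide.

Most work on inference from a single observation of \eqref{model} takes the order as given. Estimation of $\beta$ is treated in \cite{chatterjee,BM} for $r=2$ and in \cite{MSB} for all $r$. Joint estimation of $\beta$ and an external field is treated in \cite{GM} for $r=2$, and recently in \cite{MSW} for $r=3$. The problem of estimating the order was raised by Mukherjee \cite{source}, whose paper is the closest to ours. It deals with the Curie-Weiss Hamiltonians $N\bar x^{r}$, each of which has a threshold $\beta^*(r)$ at which the limiting free energy becomes positive. For known $\beta$, it is shown there that the orders with $\beta^*(r)>\beta$ cannot be told apart. The orders with $\beta^*(r)<\beta$ can be recovered with exponentially small error, provided that $\beta$ avoids a countable exceptional set. The proof of countability uses the explicit equation for the Curie-Weiss magnetization, and general tensors are set aside in \cite{source} as a possibly hard case.

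In this paper, we determine how far this countability theorem can be improved. Fix $2\le p<q$, and take any two known sequences of tensors of orders $p$ and $q$ which satisfy the spectral condition of \cite{MSB} and have convergent free energies. No relation between the two sequences is assumed. We will show that above the smaller of the two thresholds, the order can be recovered with exponentially small error, except on a set $\beta_1<\beta_2<\cdots$ (empty, finite or infinite) satisfying
$$\beta_{k+1}\ge \frac qp\,\beta_k+e^{-C\beta_k}$$
for some constant $C$ (Theorem \ref{upper}). We will then show that nothing more is true: every such set is the exceptional set of some pair of tensors, with signed entries (Theorem \ref{lower}). Thus both the ratio $q/p$ and the form of the second term are sharp. If $q-p$ is even, the two models in the example can be made to agree at every $\beta_k$ up to a prescribed error in total variation. The Curie-Weiss model shows none of this behavior, since its exceptional set turns out to be empty (Remark \ref{cw}).

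The ratio $q/p$ has a simple source. Two models that cannot be distinguished have the same entropy and the same local fields. By Euler's identity, their energies per spin are then $u/p$ and $u/q$ for a common number $u$. Between two exceptional temperatures $\beta<\beta'$, both models lose the same entropy $\Delta s$, while their energies grow by $\Delta u/p$ and $\Delta u/q$. Entropy is exchanged for energy at a rate lying in $[\beta,\beta']$, so that $\beta\Delta u/p\le\Delta s\le\beta'\Delta u/q$. For the converse, we store one nearly frozen pattern for each $\beta_k$ in a network of Hopfield type \cite{hopfield}, with energies and entropies fitted to these two inequalities.

\section{Estimation of the Order outside a Lacunary Set}
We regard $H_r$ as a polynomial on $\R^N$. We write $\U$ for the uniform measure on $\{-1,1\}^N$, $D(\cdot\|\cdot)$ for the Kullback-Leibler divergence, and $\|\cdot\|$ for the Euclidean norm and the associated operator norm. A sequence of tensors of order $r$ is called \textit{admissible} if:
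\begin{enumerate}
\item[(A1)] there is $L\in(0,\infty)$ such that $\|\nabla^2H_r(x)\|\le L$ for all $N$ and all $x\in\{-1,1\}^N$;
\item[(A2)] the limit $F_r(\beta):=\lim_{N\to\infty}N^{-1}\log\e_\U e^{\beta H_r}$ exists for every $\beta>0$.
\end{enumerate}
Condition (A1) is condition (2.5) of \cite{MSB}, where $\nabla^2H_r/(r(r-1))$ is called the local interaction matrix. It covers all tensors with bounded absolute row sums, as well as the $r$-spin Sherrington-Kirkpatrick model. By multilinearity, it extends to $x\in[-1,1]^N$. On this cube we therefore have:
\begin{equation}\label{euler}
\|\nabla H_r(x)\|\le L\sqrt N\qquad\text{and}\qquad rH_r(x)=\langle x,\nabla H_r(x)\rangle\in[-LN,LN].
\end{equation}
Given (A1), condition (A2) always holds along a subsequence, by the Arzel\`a-Ascoli theorem. The function $F_r$ is non-negative, non-decreasing, convex and continuous, and we define $\beta^*(r):=\inf\{\beta>0:F_r(\beta)>0\}$.

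Now fix admissible sequences of orders $2\le p<q$, with a common constant $L$, and put
$$\rho_N(\beta):=\sum_x\sqrt{\p_{\beta,p}(x)\p_{\beta,q}(x)}.$$
Among all estimators of $r\in\{p,q\}$, maximum likelihood minimizes the sum of the two error probabilities, and this minimum lies between $\rho_N^2/2$ and $\rho_N$. With $\beta^*:=\min\{\beta^*(p),\beta^*(q)\}$, define:
$$\Xi:=\Big\{\beta>\beta^*:\limsup_{N\to\infty}\rho_N(\beta)>0\Big\}\quad\subseteq\quad\Xi^+:=\Big\{\beta>\beta^*:\limsup_{N\to\infty}\frac{\log\rho_N(\beta)}N=0\Big\}.$$
Thus, within $(\beta^*,\infty)$, consistent estimation is impossible exactly on the \textit{exceptional set} $\Xi$, and an exponentially small error is impossible exactly on $\Xi^+$. Call a set $S\subset(0,\infty)$ \textit{$(p,q)$-lacunary} if it is bounded away from $0$ and there is $C>0$ such that
\begin{equation}\label{lac}
\beta'\ge\frac qp\,\beta+e^{-C\beta}\qquad\text{for all }\beta<\beta'\text{ in }S.
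\end{equation}

\begin{theorem}\label{upper}
For any two admissible sequences of orders $2\le p<q$, the set $\Xi^+$, and hence also $\Xi$, is $(p,q)$-lacunary.
\end{theorem}

The proof rests on the following lemma, which says that overlapping models have the same local fields. The statistic used to prove it is a variant of the pseudolikelihood score of \cite{chatterjee}. We control it at the exponential scale by Holley's method of entropy dissipation \cite{holley}.

\begin{lemma}\label{fields}
Let $H,H'$ be multilinear polynomials whose gradients vanish at $0$ and whose Hessians have norm at most $L$ on $[-1,1]^N$. Let $\p\propto e^{H}$, $\p'\propto e^{H'}$ and $\nu$ be probability measures on $\{-1,1\}^N$. If $\kappa>0$ and both $D(\nu\|\p)$ and $D(\nu\|\p')$ are at most $\kappa N$, then for every $R>0$,
$$\frac1N\,\e_\nu\|\nabla H-\nabla H'\|_1\le 6e^{2R}\sqrt{1+L}\;\kappa^{1/8}+\frac{4L^2}R.$$
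\end{lemma}

\begin{proof}
The function $\psi_i:=\tanh\partial_iH-\tanh\partial_iH'$ does not depend on $x_i$. Define:
$$\Lambda(x):=\sum_i\psi_i(x)\,(x_i-\tanh\partial_iH(x)),\qquad\Lambda'(x):=\sum_i\psi_i(x)\,(x_i-\tanh\partial_iH'(x)).$$
Each is the inner product of two vectors of norm at most $2\sqrt N$, with Lipschitz constants $2L$ and $1+L$. Hence, $\Lambda$ and $\Lambda'$ are $6(1+L)\sqrt N$-Lipschitz.

Start from $X_0\sim\nu$, and resample each spin at rate $1$ from its conditional law under $\p$. Let $\nu_t$ be the law of $X_t$, and $h_t:=d\nu_t/d\p$. Denote by $\mathrm{Cov}_i$ and $\mathrm{Ent}_i$ the covariance and the entropy functional under $\p$, given all spins but the $i$-th. By the inequalities of Jensen and Pinsker, we have for $t>0$:
\begin{align*}
-\frac d{dt}D(\nu_t\|\p)&=\sum_i\e_\p\,\mathrm{Cov}_i(h_t,\log h_t)\ge\sum_i\e_\p\,\mathrm{Ent}_i(h_t)\\
&\ge\frac12\sum_i\e_{\nu_t}\big(\e_{\nu_t}[x_i\mid x_{-i}]-\tanh\partial_iH\big)^2.
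\end{align*}
The integral of the left side is at most $\kappa N$, so the last sum is at most $2\sqrt\kappa N$ for some $t\in(0,\sqrt\kappa\,]$. Conditioning the $i$-th term of $\Lambda$ on $x_{-i}$ and using the Cauchy-Schwarz inequality, we get $|\e_{\nu_t}\Lambda|\le3\kappa^{1/4}N$. Since $\e\|X_t-X_0\|^2\le4Nt$, the Lipschitz bound now gives $|\e_\nu\Lambda|\le15(1+L)\kappa^{1/4}N$. The same bound holds for $\Lambda'$, and hence,
$$\e_\nu\sum_i\psi_i^2=\e_\nu(\Lambda'-\Lambda)\le30(1+L)\kappa^{1/4}N.$$
Finally, $|a-b|\le e^{2R}|\tanh a-\tanh b|+2(a^2+b^2)/R$ for all real $a,b$, as one sees by considering whether or not $\max\{|a|,|b|\}\le R$. We apply this to $a=\partial_iH$ and $b=\partial_iH'$, sum over $i$, and use the Cauchy-Schwarz inequality together with $\|\nabla H\|^2,\|\nabla H'\|^2\le L^2N$.
\end{proof}

Next, we show that every point of $\Xi^+$ produces supporting lines of $F_p$ and $F_q$ with a common intercept, and with slopes in the ratio $q:p$.

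\begin{lemma}\label{lines}
For every $\beta\in\Xi^+$, there exist $u\in(0,L]$, $s\ge0$ and probability measures $\nu_N$, defined along a subsequence, with the following properties.
\begin{enumerate}
\item[(i)] $D(\nu_N\|\U)/N\to s$, $\e_{\nu_N}\|\nabla H_p-\nabla H_q\|_1=o(N)$, and $pH_p/N\to u$ uniformly on the support of $\nu_N$.
\item[(ii)] For $r\in\{p,q\}$, the convex function $\Gamma_r(\gamma):=F_r(\gamma)-\gamma u/r+s$ vanishes at $\beta$. For positive $\gamma\ne\beta$ and $\bar\gamma:=\max\{\beta,\gamma\}$,
\begin{equation}\label{strict}
\Gamma_r(\gamma)\ge\Big(\frac{|\gamma-\beta|u}{12\sqrt{1+\bar\gamma L}}\Big)^8\exp\Big(-\frac{128\,\bar\gamma^2L^2}{|\gamma-\beta|u}\Big)>0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Take a subsequence along which $\rho_N(\beta)=e^{-o(N)}$. By \eqref{euler} and the pigeonhole principle, there is a set $E_N$ on which $pH_p$ varies by at most $1$, and for which $Z_N:=\sum_{x\in E_N}\sqrt{\p_{\beta,p}(x)\p_{\beta,q}(x)}=e^{-o(N)}$. Put $\nu_N:=Z_N^{-1}\sqrt{\p_{\beta,p}\p_{\beta,q}}\,\mathbf 1_{E_N}$. Then,
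$$D(\nu_N\|\p_{\beta,p})+D(\nu_N\|\p_{\beta,q})=-2\log Z_N=o(N).$$
Letting $N\to\infty$ and then $R\to\infty$ in Lemma \ref{fields}, we get $\e_{\nu_N}\|\nabla H_p-\nabla H_q\|_1=o(N)$. So (i) holds along a further subsequence, for some $|u|\le L$ and $s\in[0,\log2]$. By \eqref{euler}, we also have $q\,\e_{\nu_N}H_q/N\to u$. Consequently,
$$\Gamma_r(\gamma)=\lim N^{-1}D(\nu_N\|\p_{\gamma,r})\qquad\text{for }r\in\{p,q\},\ \gamma>0.$$
In particular, $F_r(\beta)=\beta u/r-s$. This is positive for at least one $r$, so $u>0$.

Now apply Lemma \ref{fields} to $\beta H_r$ and $\gamma H_r$. Since $\|\nabla H_r\|_1\ge rH_r$, we obtain in the limit:
$$|\gamma-\beta|u\le6e^{2R}\sqrt{1+\bar\gamma L}\;\Gamma_r(\gamma)^{1/8}+\frac{4\bar\gamma^2L^2}R.$$
The choice $R=8\bar\gamma^2L^2/(|\gamma-\beta|u)$ gives \eqref{strict}.
\end{proof}

The threshold $\beta^*$ may be $0$, as it is for spin glasses. We therefore need one more fact, whose proof is deferred to Appendix \ref{appA}.

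\begin{prop}\label{small}
The set $\Xi^+$ is bounded away from $0$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix a pair $(u,s)$ as in Lemma \ref{lines} for each point of $\Xi^+$. Let $\beta<\beta'$ be two such points, with associated objects $u,s,\Gamma_r$ and $u',s',\Gamma_r'$. Then,
$$\Gamma_q(\beta')=\frac{\beta'(u'-u)}q-(s'-s)\qquad\text{and}\qquad0\le\Gamma_r'(\beta)=(s'-s)-\frac{\beta(u'-u)}r.$$
Adding these relations, we have:
\begin{equation}\label{key}
(u'-u)\Big(\frac{\beta'}q-\frac\beta r\Big)\ge\Gamma_q(\beta')>0\qquad\text{for }r\in\{p,q\}.
\end{equation}
The case $r=q$ gives $u'>u$, and the case $r=p$ then gives $\beta'>q\beta/p$. In view of Proposition \ref{small}, the set $\Xi^+$ has a least element $\beta_1$. If $u_1>0$ is the number attached to $\beta_1$, then $u\ge u_1$. By \eqref{key} and the convexity of $\Gamma_q$,
$$\beta'-\frac qp\,\beta\ge\frac qL\,\Gamma_q(\beta')\ge\frac qL\,\Gamma_q\Big(\frac qp\,\beta\Big).$$
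By \eqref{strict}, the right side is at least $e^{-C\beta}$, where $C$ depends only on $p,q,L,\beta_1$ and $u_1$.
\end{proof}

\begin{remark}
Suppose that an admissible sequence is given for every order $r\ge2$. The union of the sets $\Xi^+$ over all pairs of orders is countable. Fix $\beta$ outside this union, and maximize the likelihood over $2\le r\le n_N$. If $n_N\to\infty$ slowly enough, a union bound shows that this estimator is consistent at every $p$ with $\beta^*(p)<\beta$. This extends the consistency result of \cite{source} to all admissible tensors.
\end{remark}

\begin{remark}\label{cw}
Put $I(m):=\frac12\{(1+m)\log(1+m)+(1-m)\log(1-m)\}$. The open problem in \cite{source} asks for the set of $\beta$ at which, for some $p<q$, both Curie-Weiss models are above their thresholds and the functions $\beta m^p-I(m)$ and $\beta m^q-I(m)$ have the same positive global maximizer. An elementary computation shows that this set is empty. As observed in \cite{source}, stationarity forces $m=(p/q)^{1/(q-p)}$. This is the geometric mean of the numbers $j/(j+1)$, $p\le j<q$, so $m\le1-1/q$. Since $I(m)\ge m^2/2$ and $\tanh^{-1}(m)/m$ is increasing, we have for $q\ge3$:
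$$\beta m^q-I(m)=\frac{m\tanh^{-1}(m)}q-I(m)\le\frac{m^2}2\Big(\frac{\log(2q-1)}{q-1}-1\Big)<0.$$
Hence, $m$ is not a global maximizer.
\end{remark}

\section{Impossibility of Estimating the Order on a Prescribed Set}
We now show that Theorem \ref{upper} lists all the restrictions on the exceptional set. The empty set is realized trivially by the zero tensors, so we leave it aside.

\begin{theorem}\label{lower}
Let $2\le p<q$, let $S$ be a non-empty $(p,q)$-lacunary set, and let $\varepsilon\in(0,1/2)$. There exist admissible sequences of real tensors of orders $p$ and $q$, with $\beta^*(p),\beta^*(q)<\min S$, such that
$$\Xi=\Xi^+=S.$$
Moreover, for every $\beta\in S$,
\begin{equation}\label{tv}
\limsup_{N\to\infty}d_{\mathrm{TV}}(\p_{\beta,p},\p_{\beta,q})\le\begin{cases}\varepsilon&\text{if }q-p\text{ is even},\\ \frac12+\varepsilon&\text{if }q-p\text{ is odd}.\end{cases}
\end{equation}
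\end{theorem}

Write $S=\{\beta_1<\beta_2<\cdots\}$, fix $C$ as in \eqref{lac}, and for a large parameter $M$, define:
$$t_j:=e^{-\sqrt M\beta_j},\qquad\sigma_j:=\frac{\beta_j}p+\frac{e^{-C\beta_j}}{2q},\qquad\eta_j:=\sum_{i\ge j}t_i,\qquad\delta_j:=\frac1{\log2}\sum_{i\ge j}\sigma_it_i.$$
The $j$-th pattern will leave a mass $\delta_j$ of the spins free, and will pay an energy penalty $\eta_j/r$ in the model of order $r$. Since $\beta_j/p<\sigma_j<\beta_{j+1}/q$, both models will select the $k$-th pattern at $\beta_k$.

We first store only $K$ patterns, where $K\le|S|$ is finite. From now on, the constants in $O(\cdot)$ depend only on $p,q,S,C$, and $\tO(t_j^\theta)$ denotes a quantity of absolute value at most $(Me^{\beta_j})^{O(1)}t_j^\theta$. All estimates are asserted for $M$ beyond a threshold that does not depend on $K$ or on the indices. Since the gaps $\beta_{j+1}-\beta_j$ are bounded below, for each fixed $\theta>0$ we have:
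$$\sum_{i\ge j}\tO(t_i^\theta)=\tO(t_j^\theta),\qquad\text{and}\qquad\tO(t_j^\theta)\to0\ \text{ uniformly in }j\text{ as }M\to\infty.$$
In particular, $\eta_j$ and $\delta_j$ are $\tO(t_j)$.

Each spin will have a type in the finite set
$$\Omega:=\{0,*\}\cup\Omega',\qquad\Omega':=\{1,\ldots,K+1\}\times\{-1,1\}^K.$$
Let $\mu$ give mass $1$ to each of the points $0$ and $*$. On $\Omega'$, let it be the law of independent variables $(\tau,\chi_1,\ldots,\chi_K)$, where the $\chi_j$ are uniform signs and $\mu(\tau>j)=\delta_j$ for $1\le j\le K$. Thus $\mu(\Omega)=3$. The \textit{patterns} are the orthogonal functions $\zeta_j:=\chi_j\mathbf 1\{\tau\le j\}$, extended by zero to $\{0,*\}$. For $m\in\R^\Omega$, define $z(m)\in\R^{K+2}$ by:
$$z_0:=m(0),\qquad z_*:=m(*),\qquad z_j:=\frac1{1-\delta_j}\int m\zeta_j\,d\mu\quad(1\le j\le K).$$
Sums over coordinates always run over $1,\ldots,K$, and $W:=\sum_jz_j^2$. If $|m|\le1$, then all coordinates of $z(m)$ lie in $[-1,1]$, and $W\le(1-\delta_1)^{-1}$ by Bessel's inequality. So $z(m)$ lies in the ball $B:=\{\|z\|\le2\}$.

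For $a\in\R^{K+2}$, let $\xi_a\in\R^\Omega$ be determined by $\langle a,z(m)\rangle=\int m\,\xi_a\,d\mu$. Given $\tau$, the function $\xi_a$ is a Rademacher sum, whose fourth moment is at most three times its squared variance. Together with $\|a\|\le\|\xi_a\|_{L^2}\le\|\xi_a\|_{L^1}^{1/3}\|\xi_a\|_{L^4}^{2/3}$, this gives:
\begin{equation}\label{khin}
\|\xi_a\|_{L^4}\le\sqrt2\,\|a\|\qquad\text{and}\qquad\|a\|\le2\|\xi_a\|_{L^1}.
\end{equation}

For a polynomial $h$ on $\R^{K+2}$, consider the mean-field functional
$$\Phi_{\beta,h}(m):=h(z(m))-\frac1\beta\int I(m)\,d\mu,\qquad m\in[-1,1]^\Omega,$$
with $I$ as in Remark \ref{cw}. For $r\in\{p,q\}$, put
$$G_r(z):=\Big(\frac{2q}r-\frac32\Big)z_0^r+z_0^{r-1}z_*+\frac12z_0^{r-2}W.$$
Let $e_0,e_*,e_1,\ldots,e_K$ be the standard basis, $v_j^\pm:=e_0+e_*\pm e_j$ and $v_j:=v_j^+$, so that $G_r(v_j^\pm)=2q/r$. A homogeneous polynomial $h=MG_r+V$ of degree $r$ (more precisely, a family of these indexed by $M$ and $K$) is called \textit{tuned} if, for all $z\in B$ and $1\le j\le K$:
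\begin{enumerate}
\item[(T1)] $\|\nabla^2h(z)\|=O(M)$, \ $|\partial_0V(z)|\le1$, \ $|\partial_*V(z)|\le1$, \ and \ $|\partial_jV(z)|\le|z_j|+\tO(t_j^{1/2})$;
\item[(T2)] $V(v_j)=-\eta_j/r+\tO(t_j^{3/2})$ \ and \ $V(v_j^-)\le-t_j^{1/2}$.
\end{enumerate}
The next proposition locates the phases of a tuned polynomial. It is proved in Appendix \ref{appB}.

\begin{prop}\label{phases}
Let $h$ be tuned of degree $r$, let $k\le K$, and put
$$R_k:=\{m\in(-1,1)^\Omega:z_0+z_*+z_k>3-t_k\}.$$
Then $\Phi_{\beta_k,h}$ has exactly one stationary point $m_k$ in $R_k$. Its set of global maximizers is $\{m_k\}$ if $r$ is odd, and $\{m_k,-m_k\}$ if $r$ is even. Further,
\begin{equation}\label{close}
\|z(m_k)-v_k\|=\tO(t_k^{3/4}),\qquad h(z(m_k))=\frac{2qM-\eta_k}r+\tO(t_k^{3/2}),
\end{equation}
and
\begin{equation}\label{stiff}
\|z(w)\|^2\le\tO(t_k^{1/2})\int\frac{w^2}{1-m^2}\,d\mu\qquad\text{for all }m\in R_k,\ w\in\R^\Omega.
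\end{equation}
\end{prop}

For the model of order $p$, we take
$$f:=MG_p+V_p,\qquad V_p(z):=z_0^{p-2}\sum_j\Big\{t_j^{1/2}z_j(z_0-z_j)-\frac{\eta_j}pz_j^2\Big\}.$$
Direct differentiation gives (T1). Also, $V_p(v_j)=-\eta_j/p$ and $V_p(v_j^-)=-2t_j^{1/2}-\eta_j/p$, so $f$ is tuned. From now on, $m_k$ denotes the point given by Proposition \ref{phases} for $h=f$, and
\begin{equation}\label{bk}
z^{(k)}:=z(m_k),\qquad b_k:=f(z^{(k)})-\frac{2qM}p=-\frac{\eta_k}p+\tO(t_k^{3/2})\le-\frac{t_k}{2p}.
\end{equation}
Let $T$ be the linear map that fixes $e_0$ and $e_*$, and sends $v_k$ to $z^{(k)}$ for each $k$. By \eqref{close}, $\|Te_k-e_k\|=\tO(t_k^{3/4})$. Hence, $\|T-\mathrm{Id}\|\le1/2$, and
\begin{equation}\label{Tinv}
T^{-1}e_0=e_0,\qquad T^{-1}e_*=e_*,\qquad\|T^{-1}e_k-e_k\|=\tO(t_k^{3/4}).
\end{equation}
In terms of the coordinates $y:=T^{-1}z$, we define the polynomial of degree $q$ by:
\begin{equation}\label{gdef}
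g(z):=y_0^{q-p}f(z)-\frac{q-p}q\,\Psi(y),\qquad\Psi(y):=\frac{2qM}py_0^q+\sum_jb_j\,y_0^{q-3}\big(3y_0y_j^2-2y_j^3\big).
\end{equation}
The device of prescribing critical values through a sum of copies of $3t^2-2t^3$ comes from the counterexamples to Sard's theorem in Hilbert space (see \cite{kupka}, and \cite{bates} for polynomial versions). At $y=v_k$, we have $\Psi=f(z^{(k)})$ and $\nabla_y\Psi=qf(z^{(k)})e_0$. Therefore,
\begin{equation}\label{match}
\nabla g(z^{(k)})=\nabla f(z^{(k)})\qquad\text{and}\qquad g(z^{(k)})=\frac pq\,f(z^{(k)})\qquad(1\le k\le K).
\end{equation}
The remaining properties of $g$ are verified in Appendix \ref{appC}.

\begin{prop}\label{gprop}
The following statements hold.
\begin{enumerate}
\item[(i)] The polynomial $g$ is tuned.
\item[(ii)] For every $k\le K$, the matrix $\nabla^2(f-g)(z^{(k)})$ has Frobenius norm $O(M)$.
\item[(iii)] If $z\in B$ and $z_0=0$, then $|f(z)|\le|pf(z)-qg(z)|$.
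\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix a sufficiently large $M$, and write $h_p:=f$ and $h_q:=g$. In the first two steps $K$ is fixed and $N\to\infty$, and the constants in $O_K(\cdot)$ may depend on $K$ and $M$.

\smallskip\noindent\textit{Step 1: The tensors.}
Give each site $i\le N$ a type $\omega(i)$, so that each type $\omega$ is used $N_\omega=N\mu(\omega)/3+O_K(1)$ times. Let $\hat m=\hat m(x)\in\R^\Omega$ be the vector of averages of $x$ over the types. The polynomial $\frac N3h_r(z(\hat m(x)))$ is homogeneous of degree $r$, and its symmetric coefficient tensor has entries $O_K(N^{1-r})$. Obtain $J^{(r)}$ by replacing the entries with a repeated index by zero. On $\{-1,1\}^N$, we then have:
\begin{equation}\label{finiteN}
\begin{aligned}
H_r&=\frac N3h_r(z(\hat m))+\pi_r(\hat m)+O_K(N^{-1}),\\
\partial_iH_r&=\xi_{\nabla h_r(z(\hat m))}(\omega(i))+O_K(N^{-1}).
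\end{aligned}
\end{equation}
Here $\pi_r$ is a polynomial not depending on $N$, which comes from the tuples with exactly $r-1$ distinct indices.

The replacement changes the diagonal entries of the Hessian by $O_K(N^{-1})$ and the other entries by $O_K(N^{-2})$. Also, for $v\in\R^N$,
$$\|z(\hat m(v))\|^2\le2\int\hat m(v)^2d\mu\le(6+o(1))\frac{\|v\|^2}N.$$
By (T1), it follows that $\|\nabla^2H_r\|\le L$ for all large $N$, where $L=O(M)$ does not depend on $K$. By Stirling's formula, the free energies converge locally uniformly to
\begin{equation}\label{FK}
F^K_r(\beta):=\frac\beta3\max_m\Phi_{\beta,h_r}(m).
\end{equation}
Since $h_r(z^{(1)})\ge M$ and $I\le\log2$, we have $F_r^K(\beta_1)\ge1$.

\smallskip\noindent\textit{Step 2: The two models overlap at $\beta_k$.}
By \eqref{match}, $m_k$ is a stationary point of $\Phi_{\beta_k,g}$ in $R_k$. Propositions \ref{phases} and \ref{gprop}(i) show that it is the unique global maximizer with $m(0)\ge0$, for both $\Phi_{\beta_k,f}$ and $\Phi_{\beta_k,g}$. The Hessian of $-\beta_k\Phi_{\beta_k,h_r}$ at $m_k$ is the quadratic form
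$$Q_r(w)=\int\frac{w^2}{1-m_k^2}\,d\mu-\beta_k\big\langle z(w),\nabla^2h_r(z^{(k)})z(w)\big\rangle.$$
Choose a basis that is orthonormal for the first term. By \eqref{stiff} and (T1), the matrices of $Q_p$ and $Q_q$ have all their eigenvalues in $[1/2,3/2]$. By \eqref{stiff} and Proposition \ref{gprop}(ii), their difference has Frobenius norm $\tO(t_k^{1/2})$. The centered Gaussian laws with these precision matrices therefore have Kullback-Leibler divergence $\tO(t_k)$. By Pinsker's inequality, their total variation distance is at most $\varepsilon/2$, for all $k$ and $K$.

By \eqref{finiteN} and Stirling's formula, $\p_{\beta_k,r}(\hat m=m)$ is proportional to
$$\exp\Big\{\frac N3\beta_k\Phi_{\beta_k,h_r}(m)+\vartheta_N(m)\Big\},$$
where $\vartheta_N=O_K(\log N)$ everywhere and $\vartheta_N(m)=O_K(\|m-m_k\|)+o(1)$ near $m_k$. Laplace's method now shows that, given $\hat m(0)>0$, the vector $\sqrt{N/3}\,(\hat m-m_k)$ satisfies a local limit theorem with precision $Q_r$. The lattice is the same for both models, and both are uniform given $\hat m$. So the total variation distance between the two conditional laws of $x$ converges to that between the two Gaussians.

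If $r$ is odd, the event $\hat m(0)>0$ has probability tending to $1$. If $r$ is even, its probability tends to $1/2$, and the model is invariant under $x\mapsto-x$. This proves \eqref{tv} at $\beta_1,\ldots,\beta_K$, with $\varepsilon/2$ in place of $\varepsilon$.

\smallskip\noindent\textit{Step 3: Storing all the patterns.}
If $S$ is finite, take $K=|S|$ for all large $N$. Otherwise, note that the functions $F_r^K$ are uniformly Lipschitz and tend to $0$ at $0$. Choose a sequence of values of $K$ along which $F_p^K$ and $F_q^K$ converge locally uniformly, and each $b_k$ converges. Let $K=K_N$ run to infinity through this sequence, slowly enough that:
\begin{itemize}
\item the bound $\|\nabla^2H_r\|\le L$ holds, and the distances at $\beta_1,\ldots,\beta_{K_N}$ obey the bound in \eqref{tv};
\item the free energies differ from $F_r^{K_N}$ by $o(1)$, locally uniformly;
\item in \eqref{finiteN}, $\pi_r$ is uniformly $o(N)$ and the error terms are uniformly $o(1)$.
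\end{itemize}
For the finitely many remaining $N$, use the zero tensors. The resulting sequences are admissible, both thresholds are below $\beta_1$, and \eqref{tv} holds. Hence, $S\subseteq\Xi$.

Let $\bar b_k<0$ be the limit of $b_k$. By \eqref{FK}, $f(z^{(k)})/3$ is a subgradient of $F_p^K$ at $\beta_k$. Passing to the limit,
\begin{equation}\label{subgrad}
\frac13\Big(\frac{2qM}p+\bar b_k\Big)\ \text{ is a subgradient of }F_p\text{ at }\beta_k.
\end{equation}

\smallskip\noindent\textit{Step 4: There are no other exceptional temperatures.}
Let $\beta\in\Xi^+$, and take $u>0$ and $\Gamma_p$ from Lemma \ref{lines}. By part (i) of that lemma, there are configurations, along a subsequence, at which $pH_p/N\to u$ and $\|\nabla H_p-\nabla H_q\|_1=o(N)$. By \eqref{finiteN} and \eqref{khin}, the corresponding points $z=z(\hat m)$ satisfy:
$$f(z)\to\frac{3u}p,\qquad\|\nabla(f-g)(z)\|\to0,\qquad pf(z)-qg(z)\to0,$$
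the last by Euler's identity. The polynomials $f$ and $g$ are $O(M)$-Lipschitz on $B$, so Proposition \ref{gprop}(iii) shows that $z_0$ is eventually bounded away from $0$.

The coordinates $y_0,y_1,\ldots,y_K$ do not depend on $z_*$. Hence,
$$\partial_*(f-g)=(1-y_0^{q-p})Mz_0^{p-1},$$
and so $y_0^{q-p}\to1$. If $y_0\to-1$ along a subsequence, then $q-p$ is even, and replacing $z$ by $-z$ preserves the three limits above, except possibly for the sign of the first. We may thus assume that $y_0\to1$ and $|f(z)|\to3u/p$.

Differentiating $f-g$ in the direction $Te_j$, we get $b_jy_j(1-y_j)\to0$ for each fixed $j$. By \eqref{bk}, along a further subsequence every $y_j$ tends to $0$ or $1$. At most one limit is $1$, because $\sum_jy_j^2\le3/2$ by \eqref{Tinv} and the bound on $W$. Moreover,
$$\frac{q-p}q\,f(z)=f(z)-g(z)+o(1)=\frac{q-p}q\,\Psi(y)+o(1),$$
and we may pass to the limit in $\Psi$ term by term, since $b_j=\tO(t_j)$ uniformly in $K$.

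Suppose that all the $y_j$ tend to $0$. Then $f(z)\to2qM/p$, so $2qM/(3p)=u/p$ is a subgradient of $F_p$ at $\beta$. If $S$ is infinite, this contradicts \eqref{subgrad} at any $\beta_k>\beta$, by convexity. If $S$ is finite, then $z=e_0+z_*e_*+o(1)$ with $|z_*|\le1$. This gives $f(z)\le2qM/p-M/2+o(1)$, which is again a contradiction.

Hence, $y_k\to1$ for some $k$, and $3u/p=2qM/p+\bar b_k$. By \eqref{subgrad}, the function $\Gamma_p$ is minimized at $\beta_k$. By Lemma \ref{lines}(ii), its only minimizer is $\beta$. So $\beta=\beta_k\in S$, which completes the proof of Theorem \ref{lower}.
\end{proof}

The patterns in our construction exclude one another through interactions of both signs. We do not know whether this can be avoided.

\vspace{0.1in}
\noindent\textbf{Open Problem:} Which $(p,q)$-lacunary sets are exceptional sets of admissible tensors with non-negative entries?

\appendix
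\section{Proof of Proposition \ref{small}}\label{appA}
We use four standard facts about a probability measure $\nu$ and a function $\varphi$ on $\{-1,1\}^N$. The first three can be found in Chapters 8, 4 and 5 of \cite{BLM}, and the last in Chapter 9 of \cite{OD}. Below, $x^j$ is $x$ with the $j$-th spin flipped.
\begin{enumerate}
\item[(a)] (Marton's inequality.) Some coupling of $\nu$ and $\U$ has expected Hamming distance at most $\sqrt{ND(\nu\|\U)/2}$.
\item[(b)] (Tensorization of entropy.) $D(\nu\|\U)\le\sum_i\e_\nu I(\e_\nu[x_i\mid x_{-i}])$.
\item[(c)] If $\sum_j(\varphi(x)-\varphi(x^j))_+^2\le v$ for all $x$, then $\U(\varphi>\e_\U\varphi+t)\le e^{-t^2/v}$ for all $t>0$.
\item[(d)] If $\varphi$ has degree at most $d$, then $\|\varphi\|_{L^2(\U)}\le e^d\|\varphi\|_{L^1(\U)}$.
\end{enumerate}

Suppose that $\Xi^+$ contains arbitrarily small points. For $\beta\in\Xi^+$, Lemma \ref{lines} gives $F_p(\beta)>F_q(\beta)\ge0$ and $s\le\beta L$. Since $F_p$ is non-decreasing, it is positive on all of $(0,\infty)$. We will contradict this.

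Flipping $n$ spins changes $\|\nabla H_p-\nabla H_q\|_1$ by at most $4L\sqrt{Nn}$. By (a) and Lemma \ref{lines}(i),
$$\liminf_{N\to\infty}\frac1N\,\e_\U\|\nabla H_p-\nabla H_q\|_1\le4L(\beta L)^{1/4}\qquad\text{for every }\beta\in\Xi^+,$$
so the left side is $0$. The polynomials $\partial_iH_p$ and $\partial_iH_q$ are multilinear and homogeneous of different degrees, hence orthogonal in $L^2(\U)$. Also,
$$(p-1)\,\e_\U(\partial_iH_p)^2=\e_\U\|\nabla\partial_iH_p\|^2\le L^2.$$
By (d), we thus have $\e_\U(\partial_iH_p)^2\le L\|\partial_iH_p-\partial_iH_q\|_{L^2(\U)}\le Le^q\,\e_\U|\partial_iH_p-\partial_iH_q|$. Summing over $i$, and writing $\varphi:=\|\nabla H_p\|$, we get:
\begin{equation}\label{flat}
\liminf_{N\to\infty}N^{-1}\e_\U\varphi^2=0.
\end{equation}

If $a$ is a unit vector with $\langle a,\nabla H_p(x)\rangle=\varphi(x)$, then
$$\varphi(x)-\varphi(x^j)\le\langle a,\nabla H_p(x)-\nabla H_p(x^j)\rangle=2x_j(\nabla^2H_p(x)a)_j.$$
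So (c) applies with $v=4L^2$, and yields $\e_\U\exp\{(\varphi-\e_\U\varphi)_+^2/(8L^2)\}\le2$. By the variational formula for relative entropy, every $\nu$ satisfies:
$$\e_\nu\varphi^2\le2\,\e_\U\varphi^2+16L^2\big(D(\nu\|\U)+1\big).$$
Take $\nu=\p_{\gamma,p}$ with $\gamma=1/(4L)$. Since $I(\tanh t)\le t^2/2$, fact (b) gives $D(\nu\|\U)\le\gamma^2\e_\nu\varphi^2/2$. It follows that $\e_\nu\varphi^2\le4\,\e_\U\varphi^2+32L^2$. Finally, by \eqref{euler},
$$\log\e_\U e^{\gamma H_p}=\gamma\,\e_\nu H_p-D(\nu\|\U)\le\gamma\sqrt N\,\e_\nu\varphi.$$
Together with \eqref{flat} and (A2), this gives $F_p(\gamma)=0$, the required contradiction.

\section{Proof of Proposition \ref{phases}}\label{appB}
Write $\Phi:=\Phi_{\beta_k,h}$ and $A:=2qM/r-3\beta_k^{-1}\log2$, and define:
$$a_j:=-\frac{\eta_j}r+\frac{\delta_j\log2}{\beta_k}.$$
The function $m^\circ:=\mathbf 1_{\{0,*\}}+\zeta_k$ has $z(m^\circ)=v_k$ and $\int I(m^\circ)d\mu=(3-\delta_k)\log2$. By (T2),
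\begin{equation}\label{trial}
\max\Phi\ge\Phi(m^\circ)=A+a_k+\tO(t_k^{3/2}).
\end{equation}
In particular, $\max\Phi\ge2M-O(1)$. If $r$ is odd and $z_0<0$, then $G_r\le1$, and so $\Phi\le M+O(1)$ by (T1). If $r$ is even, then $\Phi(-m)=\Phi(m)$. It is therefore enough to study $m\in[-1,1]^\Omega$ with $z_0\ge0$. For such an $m$, choose $j\in\{1,\ldots,K\}$ maximizing $|z_j|$, let $\pm$ be the sign of $z_j$ (plus if $z_j=0$), and put
$$d':=1-|z_j|,\qquad d:=(1-z_0)+(1-z_*)+d'.$$

\smallskip\noindent\textit{Step 1: The patterns exclude one another.}
The function $w:=(m\mp\zeta_j)\mathbf 1_{\Omega'}$ satisfies $|w|\le2$. The integral of $|w|$ is at most $d'$ over $\{\tau\le j\}$, and at most $\delta_j$ over $\{\tau>j\}$. For $1\le i\le K$ with $i\ne j$, orthogonality gives $z_i=z_i(w)$. Since $\zeta_i$ is supported on $\{\tau\le i\}$,
\begin{equation}\label{coord}
|z_i|\le2d'\quad(i<j),\qquad|z_i|\le2(d'+\delta_j)\quad(i>j).
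\end{equation}
By \eqref{khin} and duality, $\|z(w)\|^2\le2\|w\|^2_{L^{4/3}}\le2\sqrt2\,\|w\|_{L^1}^{3/2}$. Hence,
\begin{equation}\label{others}
\sum_{i\ne j}z_i^2\le4(d')^{3/2}+4\delta_j^{3/2}.
\end{equation}
We claim that for an absolute constant $c_1\in(0,1]$,
\begin{equation}\label{fkn}
W\le1-c_1d'+4\delta_j^{3/2}.
\end{equation}
For $d'\le1/100$, this follows from \eqref{others}. For $d'>1/100$, we use the argument behind the Friedgut-Kalai-Naor theorem \cite{FKN,OD}. With expectations taken on $\Omega'$, put $\lambda_i:=\e[m\chi_i]$, $X:=\sum_i\lambda_i\chi_i$ and $Y:=\sum_i\lambda_i^2\le1$. Since $|\lambda_i-z_i|\le2\delta_i$, we have $\max_i|\lambda_i|\le0.995$ and $W\le Y+4\sum_i\delta_i$. Also, $Y=\e[mX]\le\e|X|$, which gives $\e(|X|-1)^2\le1-Y$. By the inequalities of Cauchy-Schwarz and Khintchine,
$$2Y\big(Y-\max_i\lambda_i^2\big)\le\mathrm{Var}(X^2)\le\e(X^2-1)^2\le\sqrt{1-Y}\,\sqrt{\e(|X|+1)^6}\le c_2\sqrt{1-Y},$$
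with $c_2$ absolute. So $1-Y$ is bounded below by a positive absolute constant. As $\sum_i\delta_i\to0$ when $M\to\infty$, this proves \eqref{fkn}.

\smallskip\noindent\textit{Step 2: Energy and entropy.}
We have $2q/r-3/2\ge1/2$ and $z_0^{r-1}z_*\le\max\{z_*,0\}\le1-(1-z_*)/2$. So \eqref{fkn} gives:
$$G_r(z)\le\frac{2q}r-\frac{c_1d}2+2\delta_j^{3/2}.$$
Integrating (T1) along the segment from $v_j^\pm$ to $z$, and using \eqref{coord} and \eqref{others}, we have:
$$|V(z)-V(v_j^\pm)|\le2d+\sum_{i\ne j}\Big(z_i^2+|z_i|\,\tO(t_i^{1/2})\Big)\le O(d)+\tO(t_j^{3/2}).$$
Consequently, for large $M$,
\begin{equation}\label{energy}
h(z)\le\frac{2qM}r+V(v_j^\pm)-\frac{c_1Md}4+\tO(t_j^{3/2}).
\end{equation}
For every $\theta>0$, we have $I(m)\ge\theta|m|-\log\cosh\theta\ge\log2-\theta(1-|m|)-e^{-2\theta}$. Take $\theta=\sqrt M\beta_k$, and integrate over $\{0,*\}\cup\{\tau\le j\}$, where $1-|m|$ has integral at most $d$. This gives:
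\begin{equation}\label{entropy}
\int I(m)\,d\mu\ge(3-\delta_j)\log2-\sqrt M\beta_kd-3t_k^2.
\end{equation}
By (T2), $V(v_j^-)\le-\eta_j/r-t_j$. Writing $l:=\min\{j,k\}$, we conclude from \eqref{energy} and \eqref{entropy} that
\begin{equation}\label{phiup}
\Phi(m)\le A+a_j-t_j\mathbf 1\{z_j<0\}-\frac{c_1Md}8+\tO(t_l^{3/2}).
\end{equation}

\smallskip\noindent\textit{Step 3: The $k$-th pattern is selected.}
Put $\theta_i:=e^{-C\beta_i}/(2q)$. By \eqref{lac}, $\beta_i/p+\theta_i=\sigma_i\le\beta_{i+1}/q-\theta_i$. Now $a_{i+1}-a_i=t_i(1/r-\sigma_i/\beta_k)$, and
$$\frac1r-\frac{\sigma_i}{\beta_k}\ge\frac1q-\frac{\sigma_i}{\beta_{i+1}}\ge\frac{\theta_i}{q(\sigma_i+\theta_i)}\quad(i<k),\qquad\frac1r-\frac{\sigma_i}{\beta_k}\le\frac1p-\frac{\sigma_i}{\beta_i}=-\frac{\theta_i}{\beta_i}\quad(i\ge k).$$
Hence, $a_k-a_j\ge e^{-O(\beta_l)}t_l$ whenever $j\ne k$. If $m$ is a global maximizer, then \eqref{trial} and \eqref{phiup} give:
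$$(a_k-a_j)+t_j\mathbf 1\{z_j<0\}+\frac{c_1Md}8\le\tO(t_l^{3/2}).$$
For large $M$, this forces $j=k$, then $z_k\ge0$, and finally $d=\tO(t_k^{3/2})$. The first estimate in \eqref{close} now follows from \eqref{others}. In the second, the upper bound follows from \eqref{energy} and (T2), and the lower bound from \eqref{trial} and \eqref{entropy}. Since $I'(\pm1)=\pm\infty$, the maximizer lies in $(-1,1)^\Omega$, and is thus a stationary point in $R_k$.

\smallskip\noindent\textit{Step 4: Uniqueness.}
Every $m\in R_k$ satisfies $\int(1-m^2)d\mu\le2t_k+\delta_k$. For a unit vector $a$ and any $w\in\R^\Omega$, the Cauchy-Schwarz inequality and \eqref{khin} give:
$$\langle a,z(w)\rangle^2\le\int(1-m^2)\xi_a^2\,d\mu\int\frac{w^2}{1-m^2}\,d\mu\le2\sqrt{2t_k+\delta_k}\int\frac{w^2}{1-m^2}\,d\mu.$$
This proves \eqref{stiff}. Since $I''(m)=1/(1-m^2)$ and $\|\nabla^2h\|=O(M)$, it also shows that $\Phi$ is strictly concave on the convex set $R_k$. So $\Phi$ has only one stationary point there, which completes the proof of Proposition \ref{phases}.

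\section{Proof of Proposition \ref{gprop}}\label{appC}
(i) On $B$, we have $\|y\|\le4$, and $\|y-z\|=\tO(t_1^{3/4})$ by \eqref{Tinv}. The bound $\|\nabla^2g\|=O(M)$ follows from \eqref{gdef}, since $\|T^{-1}\|\le2$ and $\sum_j|b_j|\le1$. Using $G_q=z_0^{q-p}G_p-\frac{2(q-p)}pz_0^q$, we can write $V_q:=g-MG_q$ as:
\begin{equation}\label{Vq}
\begin{aligned}
V_q={}&M(y_0^{q-p}-z_0^{q-p})G_p(z)-\frac{2(q-p)M}p(y_0^q-z_0^q)\\
&+y_0^{q-p}V_p(z)-\frac{q-p}q\sum_ib_i\,y_0^{q-3}(3y_0y_i^2-2y_i^3).
\end{aligned}
\end{equation}
Since $\partial_0y=e_0$ and $\partial_*y=e_*$, both $\partial_0V_q$ and $\partial_*V_q$ are $\tO(t_1^{1/2})$. In computing $\partial_jV_q$ by the chain rule, replacing $\partial_jy$ by $e_j$ costs $O(M)\tO(t_j^{3/4})$, by \eqref{Tinv}. After this replacement, the four terms of \eqref{Vq} contribute
$$M(y_0^{q-p}-z_0^{q-p})z_0^{p-2}z_j,\qquad0,\qquad\tO(t_j^{1/2}),\qquad\tO(t_j),$$
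respectively. The first is at most $|z_j|$ in absolute value. This proves (T1).

At $z=v_j^-$, we have $\|y-z\|=\tO(t_j^{3/4})$. Hence, by \eqref{Vq},
$$V_q(v_j^-)=V_p(v_j^-)+\tO(t_j^{3/4})=-2t_j^{1/2}+\tO(t_j^{3/4})\le-t_j^{1/2}.$$
Next, the gradient of $f-g$ vanishes at $z^{(j)}$. By a Taylor expansion, \eqref{close} and \eqref{match},
$$(f-g)(v_j)=(f-g)(z^{(j)})+O(M)\|v_j-z^{(j)}\|^2=\Big(\frac1p-\frac1q\Big)(2qM-\eta_j)+\tO(t_j^{3/2}).$$
As $f(v_j)=(2qM-\eta_j)/p$, we get $V_q(v_j)=-\eta_j/q+\tO(t_j^{3/2})$. This proves (T2).

\smallskip
(ii) We have $f-g=(1-y_0^{q-p})f+\frac{q-p}q\Psi(y)$. At $z^{(k)}$, the factor $1-y_0^{q-p}$ vanishes, so the Hessian of the first term has rank at most $2$ and norm $O(M)$. Each summand of $\Psi$ depends on at most two linear forms. So the Hessian of the second term has Frobenius norm $O(M+\sum_j|b_j|)=O(M)$.

\smallskip
(iii) Let $z_0=0$. If $p\ge3$, then $f(z)=0$. If $p=2$, then $MW/3\le f(z)\le MW$, while \eqref{Tinv} gives $|y_0|\le\tO(t_1^{3/4})\sqrt W$ and $|y_j|\le2\sqrt W$. Since $q\ge3$ and $W\le4$, it follows from \eqref{gdef} that $|g(z)|\le W$ for large $M$. Hence, $2f(z)-qg(z)\ge f(z)\ge0$, which completes the proof of Proposition \ref{gprop}.

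\end{document}
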